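\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\IND}{\mathbb I}
\newcommand{\cR}{\mathcal R}
\newcommand{\tO}{\widetilde O}
\newcommand{\ub}{\underline\beta}
\newcommand{\dirac}{\boldsymbol\delta}
\DeclareMathOperator{\sign}{sign}

\title{On the Smoothness that Locally Private Classifiers\\ Can Exploit in One and in Several Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary classification under local differential privacy with no assumption on the density of the inputs. The regression function is $\beta$-H\"older on the $d$ dimensional cube and satisfies the margin condition with exponent $\gamma$, and the unknown support of the inputs has intrinsic dimension $d_a$. With $N=n\alpha^2$, no sequentially interactive protocol beats the rate $N^{-\beta(1+\gamma)/(2\beta(1+\gamma)+2d_a)}$. We show that the number of rounds of communication limits the smoothness that can be used in this formula. For non-interactive mechanisms, $\beta$ has to be replaced by $\min\{\beta,\beta^*\}$, where $\beta^*=2d_a/\min\{2,d_a,d-1\}$. Thus, for full dimensional inputs the rate never saturates on the line, saturates at $\beta=4$ in the plane, and saturates at $\beta=d$ when $d\ge3$. This gives the exact minimax exponent whenever $\beta\ge d_a$, or $\gamma=0$, or $\min\{d_a,d-1\}\le2$, and we show that some such restriction is necessary. For $\beta\ge d_a$, we construct an $r$-round protocol that exploits smoothness up to $(2^r-1)d_a$. For $d_a\ge4$ this threshold is exact when $r=2$ and $d\ge8$, and it is exact in the limit $d\to\infty$ for every $r$. Consequently, for $\beta\ge d_a\ge4$, the smallest number of rounds that achieves the optimal exponent in every ambient dimension is $\lceil\log_2(1+\beta/d_a)\rceil$.
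\end{abstract}

\section{Introduction}

Under \emph{local differential privacy} (LDP), each data holder randomises his or her record before anyone else sees it \citep{KLNRS11,DJW18}. The simplest protocols are \emph{non-interactive}: one mechanism is announced, and everybody answers at once. Alternatively, the statistician may proceed in rounds and design each mechanism from the answers received so far. Since rounds cost time and coordination, one would like to know what each of them is worth.

For nonparametric classification, the existing theory suggests that one round is enough. \citet{BB19} added Laplace noise to the labelled cell indicators of a cubic partition. They proved that, under the \emph{strong density assumption} (SDA) and for H\"older smoothness $\beta\le1$, this non-interactive mechanism is minimax optimal among all sequentially interactive ones. Answering a question of \citet{BGW21}, \citet{CGTW23} showed that the same classifier converges at a polynomial rate without the SDA. Two of their findings are the starting point of this paper. First, the rate is governed by how the inputs are distributed near the decision boundary. Second, it involves only the dimension $d_a$ of a possibly unknown subspace carrying the inputs, and not the ambient dimension $d$. The SDA has also been removed for private regression \citep{GK25} and for private classification in metric spaces \citep{GKW26}.

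All of these classification results use Lipschitz-type conditions. We ask whether the picture survives for smoother regression functions. It does not, because the two features just mentioned interact: the inputs may concentrate near an unknown subspace that is itself part of the decision boundary.

We first determine the smoothness $\beta^*$ beyond which non-interactive mechanisms stop improving (Theorem~\ref{thm:one}). It depends on the ambient dimension as well as on the intrinsic one. We then show that each further round roughly doubles the usable smoothness: $r$ rounds exploit smoothness $(2^r-1)d_a$ (Theorem~\ref{thm:upper}), and for $d_a\ge4$ no larger value is valid in all ambient dimensions (Theorem~\ref{thm:lower}). In particular, for $\beta\ge d_a$, a number of rounds that does not grow with the sample size achieves the optimal exponent. To our knowledge, these are the first polynomial separations between numbers of rounds in the H\"older and margin model of \citet{AT07}, with one record per data holder.

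Interaction is known to help in high dimensional learning and in pointer chasing \citep{KLNRS11,DF19,DF20,JMR20}, and in estimating a quadratic functional \citep{BRS23}. Closest to our problem is private \emph{linear} regression with an ill-conditioned design. \citet{LSW24} showed that its mean squared error cannot beat $n^{-1/2}$, and that input perturbation has mean absolute error at least $n^{-1/3}$. They also showed that an interactive method reaches mean absolute error close to $n^{-1/2}$; see further \citet{CR25} and \citet{CLRS25}. From these works we take the idea of rescaling small directions between rounds and setting aside atypical inputs. We have to do this on all scales of a partition at once, and the scales are coupled. Multiscale Laplace releases appear in \citet{BDKS20}. Our low dimensional rule uses minimum distance fitting \citep{Y85} and saddle point tests \citep{GJN15}. The lower bounds build on the information inequalities of \citet{DJW18} and \citet{ENU20}, and on hiding a direction by matching moments \citep{DKS17,DF20}.

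Section~\ref{sec:one} sets up the problem and treats non-interactive mechanisms. Section~\ref{sec:many} deals with several rounds. Section~\ref{sec:disc} discusses the results and what remains open. All proofs are in the Appendix.

\section{Classification from data privatised in one round}\label{sec:one}

Let $(X,Y)$ take values in $[0,1)^d\times\{-1,1\}$. Write $\mu$ for the law of $X$, $m(x)=\E[Y\mid X=x]$ for the regression function, and $\nu(dx)=m(x)\mu(dx)$. A decision function $D$ has error probability $L(D)=\PR\{D(X)\ne Y\}$. Its minimum $L^*$ is attained by $\sign m$. A \emph{cell} is a half-open dyadic subcube $A$ of $[0,1)^d$, and $\ell(A)$ is its side length.

Let $\beta>0$ and $\ub=\lceil\beta\rceil-1$. Denote by $\|v\|_\beta$ the smallest number that bounds all partial derivatives of $v$ of order at most $\ub$, as well as the $(\beta-\ub)$-H\"older constants of those of order $\ub$. Fix $\gamma\ge0$ and $d_a\in\{1,\dots,d\}$. The class $\mathcal F$ consists of all distributions that satisfy the \emph{H\"older condition}, the \emph{margin condition} and the \emph{dimension condition}:
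\begin{align}
&\|m\|_\beta\le C_m,\label{eq:holder}\\
&\mu\{0<|m|\le t\}\le c^*t^\gamma\quad\text{for all }t>0,\label{eq:margin}\\
&\#\{A:\ \ell(A)=h,\ \mu(A)>0\}\le c_0h^{-d_a}\quad\text{for all dyadic }h.\label{eq:dim}
\end{align}
For $d_a=d$ and $c_0\ge1$, condition \eqref{eq:dim} is void. In general it covers the mixtures of \citet{CGTW23}, which live on a $d_a$ dimensional subspace and finitely many atoms. It also covers finite unions of subspaces and of compact manifolds.

There are $n$ data holders with i.i.d.\ copies of $(X,Y)$. A channel $Q$ with values in a standard Borel space is $\alpha$-LDP if $Q(B\mid x,y)\le e^\alpha Q(B\mid x',y')$ for all $B$, $(x,y)$ and $(x',y')$. In an \emph{$r$-round protocol}, the holders are divided into $r$ groups. Each member of group $k$ sends one message through an $\alpha$-LDP channel, which may depend on public randomness and on the messages of groups $1,\dots,k-1$. So $r=1$ is the non-interactive case and $r=n$ is the sequentially interactive one. Put
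\[
\cR_r=\inf\ \sup_{\mathcal F}\ \big(\E\{L(D_n)\}-L^*\big),
\]
where the infimum is over $r$-round protocols and over classifiers $D_n$ based on their messages.

Throughout, $0<\alpha\le1$ and $N=n\alpha^2$ is large. The constants $c,C$ do not depend on $n$, on $\alpha$ or on the distribution, and $\tO$ hides a power of $\log N$. Upper bounds hold for all values of $C_m,c^*,c_0$. Lower bounds hold when these three constants are large enough in terms of the other parameters. All rates are expressed through
\[
\psi_N(\beta)=N^{-\frac{\beta(1+\gamma)}{2\beta(1+\gamma)+2d_a}}.
\]
For $d_a=d$, the value $\psi_N(1)$ is the rate obtained by \citet{GKW26} under a generalised Lipschitz condition. The usual hypercube argument \citep{AT07,BB19} provides a benchmark.

\begin{lemma}\label{lem:bench}
For every number of rounds, $\cR_r\ge c\,\psi_N(\beta)$, where $c$ does not depend on $r$.
\end{lemma}

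A non-interactive mechanism meets a second obstacle.

\begin{Example}\label{ex}
Spread mass $p$ uniformly over two parallel $b$ dimensional cubes in $\R^{b+1}$ at distance $2\delta$, where $b\in\{1,2\}$. On the cubes, let $m$ be the signed distance from the hyperplane halfway between them, multiplied by an unknown sign. The position of the hyperplane is unknown too.
\end{Example}

Guessing the wrong sign costs $p\delta$. A holder who knew the hyperplane could report the label multiplied by the side on which $X$ lies, and this statistic has mean $\pm p\delta$. We shall see that a bounded statistic chosen without this knowledge typically has mean of order at most $p\delta^{1+b/2}$. Since $m$ is affine, no amount of smoothness helps. Define
\[
b=\min\{2,\,d_a,\,d-1\},\qquad \beta^*=2d_a/b,
\]
with $\beta^*=\infty$ for $d=1$. The next theorem shows that, in a wide range, there is no third obstacle. It is proved in Appendix~\ref{app:one}.

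\begin{theorem}\label{thm:one}
For all values of the parameters, $\cR_1\ge c\,\psi_N(\min\{\beta,\beta^*\})$. Conversely:
\begin{itemize}
\item[(i)] If $\min\{d_a,d-1\}\le2$, then for all $\beta>0$, $\gamma\ge0$ and $\varepsilon>0$,
\[\cR_1=O\big(N^\varepsilon\,\psi_N(\min\{\beta,\beta^*\})\big).\]
\item[(ii)] If $\min\{d_a,d-1\}\ge2$, so that $\beta^*=d_a$, and if $\beta\ge d_a$ or $\beta\le1$ or $\gamma=0$, then
\[\cR_1=\tO\big(\psi_N(\min\{\beta,\beta^*\})\big).\]
\end{itemize}
\end{theorem}

The thresholds and the saturated rates are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|cccc}
 & $d=1$ & $d_a=1<d$ & $d_a=d=2$ & $d_a\ge2,\ d\ge3$\\ \hline
$\beta^*$ & $\infty$ & $2$ & $4$ & $d_a$\\
rate for $\beta\ge\beta^*$ & -- & $N^{-\frac{1+\gamma}{3+2\gamma}}$ & $N^{-\frac{1+\gamma}{3+2\gamma}}$ & $N^{-\frac{1+\gamma}{4+2\gamma}}$
\end{tabular}
\end{center}
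So the intrinsic dimension alone does not determine the non-interactive rate. For instance, two dimensional inputs allow smoothness $4$ to be used in the plane, but only smoothness $2$ in $\R^3$. Moreover, when $\gamma=0$ and $d_a=b$, the hard distributions give mass at least $c\rho^{d_a}$ to every ball of radius $\rho\le1$ centred in the support. An intrinsic version of the SDA therefore does not remove the saturation.

The difficult part of Theorem~\ref{thm:one} is (i). Checking a candidate for $m$ requires cell averages along the zero set of its error, and there are too many possible zero sets for a union bound. We proceed from coarse to fine scales. On each cell, we group the possible errors into polynomially many convex sets. The minimax theorem supplies one test for each set. Because there are few tests, the noise in a test grows only like the square root of the number of cells it uses.

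The side condition in (ii) cannot simply be deleted. The margin condition allows heavy mass where $|m|$ is large, and this mass can cancel the signal coming from light mass near the decision boundary.

\begin{theorem}\label{thm:mask}
Let $k=\min\{d_a,d-2\}\ge6$ and $d_a/3<\beta<k/2$. For every sufficiently large $\gamma$, there is an $\varepsilon>0$ such that $\cR_1\ge N^\varepsilon\psi_N(\beta)$.
\end{theorem}

An example is $d=d_a=10$ and $\beta=7/2$. The proof is in Appendix~\ref{app:mask}.

\section{Classification from data privatised in several rounds}\label{sec:many}

Our main upper bound holds for all dimensions and all margin exponents. It is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $\beta\ge d_a$, fix $r\ge1$, and put $\bar\beta=\min\{\beta,(2^r-1)d_a\}$. There are an $r$-round protocol and an estimate $\widehat m$, neither depending on $\gamma$, such that under \eqref{eq:holder} and \eqref{eq:dim}, with probability at least $1-1/N$,
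\begin{equation}\label{eq:weak}
\mu\{|\widehat m-m|>t\}\le\tO(N^{-1/2})\;t^{-1-d_a/\bar\beta}\qquad\text{for all }t>0.
\end{equation}
Consequently,
\[
\cR_r=\tO\big(\psi_N(\min\{\beta,(2^r-1)d_a\})\big).
\]
\end{theorem}

The protocol maintains an expansion of the current error in known functions attached to the cells, with unknown bounded coefficients. Initially these functions are monomials of size $\ell(A)^\beta$. Each round performs a private ridge regression and then orthogonalises the functions from fine cells to coarse ones, which keeps them localised. After a set of small probability is put aside, the functions on coarse cells have shrunk, so the next round can amplify them. Their sizes follow a power of $\ell(A)$ whose exponent evolves as $\beta_{k+1}=(\beta_k-d_a)_+/2$. The work is finished when this exponent vanishes, and this takes at most $r$ steps precisely when $\beta\le(2^r-1)d_a$.

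The next result shows that this recursion is inherent in the problem. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $d_a\ge4$, $\beta>0$ and $\gamma\ge0$. If $d\ge8$, then $\cR_2\ge c\,\psi_N(\min\{\beta,3d_a\})$. If $r\ge3$ and $d\ge r2^{r+3}$, then
\[
\cR_r\ge c\,\psi_N\Big(\min\Big\{\beta,\ \Big(2^r-1+\frac{8r4^r}{d}\Big)d_a\Big\}\Big).
\]
\end{theorem}

The proof hides Example~\ref{ex} inside $r-1$ nested random tubes. Light extra components fix the low order moments across the tubes, so that a round can uncover only one of them. Finally, the distribution is replaced by a finite random sample from it. A private protocol does not notice this change, while the intrinsic dimension drops to four.

For $\beta\ge d_a\ge4$ and $d\ge8$, the two theorems determine $\cR_2$ up to logarithms. For $d_a=d\ge r2^{r+3}$, they place the smoothness usable in $r$ rounds between $(2^r-1)d$ and $(2^r-1)d+8r4^r$. Together with Lemma~\ref{lem:bench} and Theorem~\ref{thm:one}, they also give the following.

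\begin{corollary}
Let $\beta\ge d_a\ge4$, $\gamma\ge0$ and $r^*=\lceil\log_2(1+\beta/d_a)\rceil$. In every ambient dimension, $r^*$ rounds attain the sequentially interactive minimax rate $\psi_N(\beta)$ up to logarithms. If $1\le r<r^*$, then for every sufficiently large $d$ there is an $\varepsilon>0$ with $\cR_r\ge N^\varepsilon\psi_N(\beta)$.
\end{corollary}

Indeed, $r\ge r^*$ is equivalent to $(2^r-1)d_a\ge\beta$.

\section{Discussion}\label{sec:disc}

For Lipschitz regression functions, a single release of noisy cell indicators is optimal over $\mathcal F$, and only $d_a$ matters. For smooth regression functions, both statements fail. To use high smoothness, a mechanism must know the fine geometry of the inputs near the decision boundary, and learning this geometry takes rounds. As an illustration, let $\gamma=0$, $d_a=4$, $d=8$ and $\beta=28$. Up to logarithms, the minimax rate is $N^{-1/4}$ with one round, $N^{-3/8}$ with two, and $N^{-7/16}$ with three or more.

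We have not determined the one-round exponent when $\gamma>0$, $1<\beta<d_a$ and $\min\{d_a,d-1\}\ge3$. Theorem~\ref{thm:mask} shows that a different formula is needed in at least part of that range. For fixed $d$, our bounds on the threshold do not meet when $r\ge3$, nor when $r=2$ in small dimensions. The logarithmic factors, and the factor $N^\varepsilon$ in Theorem~\ref{thm:one}(i), have not been optimised. Protocols that question the same holder repeatedly are not covered.

\appendix
\section{Proofs}

\subsection{Auxiliary results}\label{app:aux}

We repeatedly use the fact that
\begin{equation}\label{eq:balance}
\delta^{1+\gamma+\kappa}\asymp N^{-1/2}\quad\text{implies}\quad
\delta^{1+\gamma}\asymp N^{-1/2}\delta^{-\kappa}\asymp\psi_N(d_a/\kappa).
\end{equation}
We have $L(D)-L^*=\int\IND_{\{D\ne\sign m\}}|m|\,d\mu$ \citep[Theorem 2.2]{DGL96}. Wherever $\sign g\ne\sign m$, we have $|m|\le|m-g|$. Hence, for $t>0$,
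\begin{equation}\label{eq:plug}
L(\sign g)-L^*\le c^*(2t)^{1+\gamma}+2\int(|m-g|-t)_+\,d\mu .
\end{equation}

For a cell $A$ with lowest corner $x_A$ and a multi-index $j$, put $\varphi_{A,j}(x)=((x-x_A)/\ell(A))^j\,\IND_A(x)$. Let $\Pi_Av$ be the Taylor polynomial of $v$ at $x_A$ of degree $\ub$. Then $|v-\Pi_Av|\le C\|v\|_\beta\,\ell(A)^\beta$ on $A$. For a polynomial of bounded degree, the coefficients in the basis $(\varphi_{A,j})_j$ are at most $C$ times its supremum norm on $A$.

\paragraph{Laplace releases.}
Let $\Psi(x,y)$ be a vector with at most $N^C$ coordinates and $\sup\|\Psi\|_1\le\log^4N$. A group of at least $cn$ holders \emph{releases} $\Psi$ if each member sends $\Psi(X,Y)$ plus independent Laplace noise of scale $2\alpha^{-1}\log^4N$ in every coordinate. This is $\alpha$-LDP. Let $\bar Z$ be the average message and put
\[
\tau=N^{-1/2}\log^6N .
\]
For a fixed vector $a$, the variable $\langle a,\bar Z\rangle$ is an average of i.i.d.\ terms with subexponential norm at most $C\|a\|_2\,\alpha^{-1}\log^4N$. Bernstein's inequality gives
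\begin{equation}\label{eq:conc}
|\langle a,\bar Z-\E\Psi\rangle|\le\tau\|a\|_2
\end{equation}
with probability at least $1-2e^{-c\log^4N}$. We apply this to the coordinate vectors and to at most $N^C$ other vectors, conditionally on the groups processed earlier. In the upper bounds we work on the event that all these inequalities hold. Its complement has probability $o(1/N)$. If some step cannot be carried out, or if a proposed $\Psi$ violates the norm bound, the protocol stops. So privacy does not depend on this event.

\paragraph{Information.}
Let $Q$ be $\alpha$-LDP and $Q_0=Q(\cdot\mid x_0,y_0)$ for some fixed $(x_0,y_0)$. The density of $Q(\cdot\mid x,y)$ with respect to $Q_0$ lies in $[e^{-\alpha},e^\alpha]$. Its value at $z$ can therefore be written as $1+2\alpha(q_z(x)+yq'_z(x))$ with $|q_z|,|q_z'|\le1$. Let $P,P'$ be laws of $(X,Y)$ with associated measures $(\mu,\nu)$ and $(\mu',\nu')$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, we get
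\begin{equation}\label{eq:kl}
\mathrm{KL}(QP'\,\|\,QP)\le C\alpha^2\int\Big[\Big(\int q_z\,d(\mu-\mu')\Big)^2+\Big(\int q_z'\,d(\nu-\nu')\Big)^2\Big]Q_0(dz).
\end{equation}

A \emph{random motion of $\R^e$ at scale $s$} is a map $F(x)=a+Ox$, where $a$ is uniform on $[-s,s]^e$ and $O$ is an independent Haar orthogonal matrix. We write $\sigma^\wedge$ for the Fourier transform of a measure $\sigma$, and $\dirac_x$ for the unit mass at $x$.

\begin{lemma}\label{lem:fourier}
Let $F$ be such a motion, $q$ a measurable function with $|q|\le1$, and $\sigma$ a finite signed measure on $\{|x|\le Cs\}$. With $\theta$ uniform on the unit sphere,
\[
\E\Big(\int q\circ F\,d\sigma\Big)^2\le C\sup_{R>0}\E|\sigma^\wedge(R\theta)|^2 .
\]
Suppose that $\sigma=\pi\otimes\lambda$, where $\pi$ is uniform on $[0,s]^b$, $1\le b<e$, and $b\le\max\{2,e-2\}$. If $|\lambda^\wedge(\xi)|\le B(s|\xi|)^j$ for all $\xi$ and some $j\in[0,b/2]$, then the right hand side is at most $CB^2$.
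\end{lemma}

\begin{proof}
By scaling, take $s=1$. We may set $q=0$ outside a ball of constant radius, so that $\|q\|_2\le C$. By Plancherel's theorem, the expectation over $a$ is at most $C\int|q^\wedge(\xi)|^2|\sigma^\wedge(O^\top\xi)|^2d\xi$. Averaging over $O$ proves the first claim.

Let $\theta'$ consist of the first $b$ coordinates of $\theta$. For the second claim it suffices to show that $\E|\pi^\wedge(R\theta')|^2\le C\min\{1,R^{-b}\}$. If $b\le e-2$, this holds because $\theta'$ has a bounded density and $\pi^\wedge\in L_2$. If $b\le2$, the density is still bounded on $\{|\theta'|\le1/2\}$, and elsewhere $|\pi^\wedge(R\theta')|\le C\min\{1,1/R\}$.
\end{proof}

\paragraph{Hard distributions.}
In the lower bounds we specify a measure $\mu_0$ and a function $f$. The measure has deterministic mass at most one and lives on a fixed bounded subset of $\R^e$, $e\le d$. The function has bounded H\"older norm on bounded sets. We turn them into a law $P(\mu_0,f)$ as follows. A fixed similarity moves the bounded set into $[1/4,3/4]^d$, and $f$ is extended to be constant in the additional coordinates. The missing mass is put at the origin. We set $m=c\chi f+1-\chi$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ on $[1/4,3/4]^d$ and $\chi(0)=0$. This law belongs to $\mathcal F$ if $\mu_0\{0<|f|\le t\}\le Ct^\gamma$ and the support of $\mu_0$ is covered by $C\rho^{-d_a}$ balls of each radius $\rho\le1$.

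We use Le Cam's argument in the following form. Let $(\mu_0,f_+,f_-)$ be random. Let $\PR_\pm$ be the joint law of this randomness and of the transcript of the protocol run on $P(\mu_0,f_\pm)$. Suppose that $\PR_+$ and $\PR_-$ are within total variation distance $1/4$. Suppose also that, with probability at least $3/4$, both laws $P(\mu_0,f_\pm)$ are in $\mathcal F$ and
\begin{equation}\label{eq:sep}
\int_{\{f_+f_-<0\}}\min\{|f_+|,|f_-|\}\,d\mu_0\ge\rho .
\end{equation}
On that event, the two excess risks of any classifier add up to at least $c\rho$. Integrating against $\min\{\PR_+,\PR_-\}$ shows that the maximal risk of the protocol is at least $c\rho/4$.

\subsection{Proof of Lemma \ref{lem:bench}}

Let $1/h$ be an integer with $h^{\beta(1+\gamma)+d_a}\asymp N^{-1/2}$. Let $\mu_0$ spread mass $p=c_1h^{\beta\gamma}$ evenly over the $h^{-d_a}$ points of the grid of mesh $h$ in $[0,1)^{d_a}$. Using disjoint bumps, let $f$ take arbitrary values $\pm h^\beta$ at these points. All resulting laws are in $\mathcal F$. Changing one sign changes $\nu$ by at most $Cph^{\beta+d_a}$ in total variation. By \eqref{eq:kl} and the chain rule, the two transcripts have divergence at most $CNp^2h^{2\beta+2d_a}\le Cc_1^2$. For small $c_1$, Assouad's lemma gives a risk of at least $cph^\beta\asymp\psi_N(\beta)$.\qed

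\subsection{Proof of Theorem \ref{thm:one}}\label{app:one}

\paragraph{The lower bound.}
By Lemma~\ref{lem:bench}, it suffices to prove $\cR_1\ge c\psi_N(2d_a/b)$ for $b\in\{1,2\}$. Let $\delta^{1+\gamma+b/2}=N^{-1/2}$ and $p=c_1\delta^\gamma$. On $\R^{b+1}$, take the measure $\pi\otimes\frac p2(\dirac_\delta+\dirac_{-\delta})$, with $\pi$ uniform on $[0,1]^b$, and the functions $f_\pm(x)=\pm x_{b+1}$. Move them by a random motion at scale $1$. Both laws are in $\mathcal F$, and \eqref{eq:sep} holds with $\rho=p\delta$.

The two marginals agree. The difference $\nu_+-\nu_-$ is a constant multiple of the image of $\pi\otimes\lambda$, where
\[
|\lambda^\wedge(\xi)|=p\delta|\sin\delta\xi|\le p\delta^{1+b/2}|\xi|^{b/2}.
\]
The channels are independent of the motion. So \eqref{eq:kl} and Lemma~\ref{lem:fourier} give $\mathrm{KL}(\PR_+\|\PR_-)\le CNp^2\delta^{2+b}=Cc_1^2$. For small $c_1$, Pinsker's inequality and \eqref{eq:balance} finish the proof.

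\paragraph{The upper bound for $\beta\le1$.}
In any dimension, release $Y\IND_A(X)$ for the cells of side $h$, and classify by the sign of the average. If $m$ vanishes somewhere in $A$, then $|m|\le Ch^\beta$ on $A$. Such cells contribute at most $Ch^{\beta(1+\gamma)}$ in total. Any other cell contributes $|\nu(A)|$ if it is misclassified, and then $|\nu(A)|\le\tau$. The excess risk is thus at most $Ch^{\beta(1+\gamma)}+C\tau h^{-d_a}$, and \eqref{eq:balance} applies with $\delta=h^\beta$.

\paragraph{The rest of (ii).}
The case $\beta\ge d_a$ is Theorem~\ref{thm:upper} with $r=1$. So let $\gamma=0$, $\beta<d_a$ and $h^{\beta+d_a}\asymp\tau$. Release $\varphi_{A,j}(X)$ and $Y\varphi_{A,j}(X)$ for $\ell(A)\ge h$ and $|j|\le2\ub$. Choose a member of $\mathcal F$, with associated $\mu',m',\nu'$, whose expected release is within $2\tau$ of $\bar Z$ in each coordinate. Let $\bar m,\bar m'$ be the piecewise Taylor polynomials of $m,m'$ on the cells of side $h$, and let $u=\bar m-\bar m'$.

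By telescoping over the side lengths, each of $u$, $u\bar m$ and $u\bar m'$ has the form $\sum_{\ell(A)\ge h}f_A\IND_A$. Here $f_A$ is a polynomial of degree at most $2\ub$, bounded by $C\ell(A)^\beta$ on $A$. Only cells charged by $\mu+\mu'$ matter. Hence the integrals of these three functions against $\mu-\mu'$ and $\nu-\nu'$ are $O(\tau h^{\beta-d_a})=O(h^{2\beta})$. Also,
\[
\int u^2d\mu\le\int u\,d(\nu-\nu')+\int u\bar m'\,d(\mu'-\mu)+Ch^\beta\int|u|\,d(\mu+\mu').
\]
Add the analogous inequality for $\mu'$ and apply the Cauchy--Schwarz inequality. This gives $\int u^2d(\mu+\mu')\le Ch^{2\beta}$. So $L(\sign m')-L^*\le\int|m-m'|\,d\mu\le Ch^\beta=\tO(\psi_N(\beta))$.

\medskip
For (i) we need to count the cells near the zero set of a smooth function.

\begin{lemma}\label{lem:zero}
Let $\beta>1$, $\eta>0$ and $\|f\|_\beta\le1$ on $[0,1]^d$. The number of cells $Q$ of side $\ell$ with $\sup_Q|f|>\max\{\eta,2\inf_Q|f|\}$ is at most $C\ell^{1-d}(\ell/\eta)^{1/(\beta-1)}$.
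\end{lemma}

\begin{proof}
If $\ell^\beta\ge c\eta$, the bound exceeds $\ell^{-d}$. So assume $\ell^\beta<c\eta$ with $c$ small. Fix $\omega\in\{\eta,2\eta,4\eta,\dots\}$ and consider the cells in question with $\omega<\sup_Q|f|\le2\omega$. On such a cell $f$ oscillates by at least $\omega/2$, so $\sup_Q|\partial_if|\ge\omega/(2d\ell)$ for some $i$. On $Q$, the function $\partial_if$ is within $C\ell^{\beta-1}\le Cc\,\omega/\ell$ of a polynomial of bounded degree. Such a polynomial exceeds half its maximum, in absolute value, on a fixed fraction of $Q$. Hence $|\partial_if|\ge g:=\omega/(16d\ell)$ on a fixed fraction of $Q$. In particular $g\le1$, and
\[
\int_Q|\partial_if|\,\IND_{\{|f|\le2\omega,\ |\partial_if|\ge g\}}\,dx\ge c\,\omega\ell^{d-1}.
\]
Now restrict $f$ to a line in direction $i$. Suppose it takes the same value $\ub+1$ times in an interval of length $\rho$. By Rolle's theorem, each of its first $\ub$ derivatives vanishes somewhere in the interval, so $|f'|\le\rho^{\beta-1}$ there. Therefore each value is taken with $|f'|\ge g$ at most $Cg^{-1/(\beta-1)}$ times. By the change of variables formula with multiplicities, the same integral over the whole cube is at most $C\omega g^{-1/(\beta-1)}$. So there are at most $C\ell^{1-d}(\ell/\omega)^{1/(\beta-1)}$ such cells. Summing over $\omega$ proves the lemma.
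\end{proof}

\paragraph{Proof of (i).}
We may assume $\beta>1$. Here $b=\min\{d_a,d-1\}$. Put $\kappa=\max\{d_a/\beta,\,b/2\}$. Fix a large integer $I$, on which constants may depend. Let
\[
H_i=2^{-qi}\quad(0\le i\le I),\qquad h=H_I,\qquad\delta=h^\beta,\qquad K=\delta^{-1/I}=(H_{i-1}/H_i)^\beta,
\]
where the integer $q$ is chosen so that $\delta^{1+\gamma+\kappa}\asymp N^{-1/2}$. Define thresholds of order $\delta$ by
\[
T_0=0,\qquad t_i=4T_{i-1}+C_1\delta,\qquad T_i=T_{i-1}+16t_i .
\]
The large constant $C_1$ is fixed last. The constants in \eqref{eq:local}, \eqref{eq:mixed}, \eqref{eq:fit} and \eqref{eq:peel} do not depend on it.

\emph{Step 1: the release.}
Split the holders into two halves. Both release $Y\IND_Q(X)$ and $\varphi_{Q,j}(X)$ for $\delta\le\ell(Q)\le h$ and $|j|\le\ub$. This is non-interactive. Let $\widehat\mu_Q(v)$ and $\widetilde\mu_Q(v)$ be the resulting linear estimates of $\int_Q\Pi_Qv\,d\mu$ from the first and the second half. Let $\widetilde\nu_Q$ be the estimate of $\nu(Q)$ from the second half.

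Call $Q$ \emph{heavy} if $w_Q:=\widehat\mu_Q(1)\ge\tau\log N$, and \emph{light} otherwise. Heavy cells have $w_Q/2\le\mu(Q)\le2w_Q$. Light cells have $\mu(Q)\le2\tau\log N$. If $Q$ is heavy and $\|v\|_\beta\le C$ on $Q$, then
\begin{equation}\label{eq:local}
\Big|\widehat\mu_Q(v)-\int_Qv\,d\mu\Big|\le C\delta w_Q+C\tau\sup_Q|v|
\le C\delta w_Q+\frac{C}{\log N}\int_Q|v|\,d\mu+C\tau\ell(Q).
\end{equation}
The second inequality uses $\sup_Q|v|\le\inf_Q|v|+C\ell(Q)$. The same bounds hold for $\widetilde\mu_Q$.

\emph{Step 2: possible errors and their partitions.}
Let $A$ be a cell of side $H=H_i$, where $1\le i\le I$. Let $\mathcal U_A$ be the set of functions $v$ on the closure of $A$ with
\[
\|v\|_\beta\le2^iC_m,\qquad\sup|v|\le a_iH_{i-1}^\beta .
\]
Here $a_1=2C_m$, and $a_{i+1}$ is defined as follows. Each such $v$ is within $CH_i^\beta$ of a polynomial with bounded coefficients. Intersect $\mathcal U_A$ with closed supremum norm balls around a grid of polynomials. This covers $\mathcal U_A$ by at most $N^C$ convex \emph{pieces} of diameter at most $a_{i+1}H_i^\beta$, for a suitable constant $a_{i+1}$.

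By Taylor's theorem and the equivalence of norms on polynomials, $y\mapsto v(x_A+Hy)$ has H\"older norm at most $CKH^\beta$ on the unit cube. Call $Q\subseteq A$ \emph{mixed} for $v$ if $\sup_Q|v|>\max\{16t_i,2\inf_Q|v|\}$. On a mixed cell, the supremum is at most twice the oscillation, so
\begin{equation}\label{eq:mixed}
16t_i<\sup_Q|v|\le C\ell(Q)\min\{1,KH^{\beta-1}\}.
\end{equation}
Start from the cells of side $h$ in $A$, and keep splitting cells that are both heavy and mixed. If $C_1$ is large, \eqref{eq:mixed} shows that all cells encountered have side in the range
\begin{equation}\label{eq:range}
\delta\max\{1,H^{1-\beta}/K\}\le\ell\le h .
\end{equation}
Let $n_A$ be the maximum, over $v\in\mathcal U_A$, of the number of heavy cells encountered. Let $l_A$ be the maximum of the sum of their side lengths. Both are determined by the first half of the data. We claim that
\begin{equation}\label{eq:count}
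\sum_{\ell(A)=H}(\sqrt{n_A}+l_A)=\tO(K^{C_0}\delta^{-\kappa}),
\end{equation}
where $C_0$ depends only on $d$ and $\beta$.

Suppose first that $d_a<d$, so that $b=d_a\le2$. Heavy cells have positive mass. By \eqref{eq:dim} and \eqref{eq:range}, $\sum_An_A\le C(KH^{\beta-1}/\delta)^{d_a}$, and at most $CH^{-d_a}$ terms are nonzero. Hence
\[
\sum_A\sqrt{n_A}\le C(KH^{\beta-2}/\delta)^{d_a/2}\le CK\max\{h^{-d_a},\delta^{-d_a/2}\}.
\]
Moreover, $\sum_Al_A=\tO(\delta^{1-d_a})$, and $d_a-1\le d_a/2$.

Suppose next that $d_a=d\le3$, so that $b=d-1$. Apply Lemma~\ref{lem:zero} to the rescaled function, with $\eta=\delta/(CKH^\beta)$. The number of mixed cells of side $\ell$ is at most
\[
CK^{1/(\beta-1)}H^d\,\ell^{1-d}(\ell/\delta)^{1/(\beta-1)}.
\]
A power of $\ell$ is maximal at an endpoint of \eqref{eq:range}. So, up to powers of $K$ and $\log N$, we have $n_A\le(H/h)^d+(H^\beta/\delta)^{d-1}$. Take square roots, multiply by $H^{-d}$, and maximise each term over $h\le H\le1$. This bounds $\sum_A\sqrt{n_A}$ by $h^{-d}+\delta^{-(d-1)/2}$, up to the same factors. Likewise, $\sum_Al_A$ is bounded by the maximum of $\ell^{2-d}(\ell/\delta)^{1/(\beta-1)}$ over $\delta\le\ell\le h$, which is $\max\{\delta^{2-d},h^{1-d}\}$. As $d-2\le(d-1)/2$, the claim \eqref{eq:count} follows.

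\emph{Step 3: a test for each error.}
Let $\mathcal Z_A$ be the compact convex set of vectors $z=(z_Q)$, indexed by the heavy cells in $A$, that satisfy
\[
\sum_Q|z_Q|\IND_Q\le1,\qquad\sum_Q|z_Q|\le n_A,\qquad\sum_Q|z_Q|\ell(Q)\le l_A .
\]
Such vectors have $\|z\|_2\le\sqrt{n_A}$. Put
\[
w(z)=\sum_Q|z_Q|w_Q,\qquad\Phi(z,v)=\sum_Qz_Q\widehat\mu_Q(v)-t_iw(z),\qquad
E_t(v;A)=\int_A(|v|-t)_+\,d\mu .
\]
Let $o_A$ be the number of cells of side $h$ and positive mass in $A$. For every $v\in\mathcal U_A$,
\begin{equation}\label{eq:cert}
\max_{z\in\mathcal Z_A}\Phi(z,v)\ge\tfrac14E_{16t_i}(v;A)-C\tau(l_A+o_A)\log N .
\end{equation}
To see this, consider the final cells of the splitting for $v$. Suppose a final cell $Q$ is heavy and $\sup_Q|v|>16t_i$. As $Q$ is not mixed, $\inf_Q|v|\ge\frac12\sup_Q|v|>8t_i$, and $v$ has constant sign on $Q$. Let $z_Q$ be this sign. For large $C_1$ and $N$, the first inequality in \eqref{eq:local} shows that $Q$ contributes at least
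\[
(1-C/\log N)\int_Q|v|\,d\mu-2t_iw_Q\ge\tfrac14\int_Q|v|\,d\mu .
\]
Set all other $z_Q$ to zero, so that $z\in\mathcal Z_A$. The remaining heavy final cells contribute nothing to $E_{16t_i}(v;A)$. A light final cell either has side $h$, or has a heavy mixed parent, to which \eqref{eq:mixed} applies. These cells account for the last term in \eqref{eq:cert}.

\emph{Step 4: the classifier.}
The function $\Phi$ is concave in $z$. It depends affinely on $v$, through finitely many derivatives, whose values on a piece form a compact convex set by the Arzel\`a--Ascoli theorem. By the minimax theorem, each piece has a saddle point $(z^*,v^*)$:
\begin{equation}\label{eq:saddle}
\Phi(z^*,v)\ge\max_{z\in\mathcal Z_A}\Phi(z,v^*)\qquad\text{for all $v$ in the piece.}
\end{equation}
Over all $i$, $A$ and pieces, there are at most $N^C$ vectors $z^*$. They are determined by the first half of the data. Output $\sign g$, where $\|g\|_\beta\le C_m$ and, for all these vectors,
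\begin{equation}\label{eq:fit}
\Big|\sum_Qz_Q^*\big(\widetilde\nu_Q-\widetilde\mu_Q(g)\big)\Big|\le C\delta w(z^*)+C\tau\sqrt{n_A}.
\end{equation}
The choice $g=m$ is feasible. Indeed, the conditional mean of the sum is then $\sum_Qz^*_Q\int_Q(m-\Pi_Qm)\,d\mu$, and \eqref{eq:conc} applies with a vector of norm at most $C\|z^*\|_2$.

\emph{Step 5: from coarse to fine scales.}
Put $u=u_0=m-g$. Suppose that $u_{i-1}$, restricted to any cell $A$ of side $H_i$, belongs to $\mathcal U_A$. This is true for $i=1$. On each such $A$, choose a piece containing $u_{i-1}$, with saddle point $(z^*,v^*)$. Set $v_i=v^*$ and $u_i=u_{i-1}-v_i$ on $A$. Then $\|u_i\|_\beta\le2^{i+1}C_m$ and $|u_i|\le a_{i+1}H_i^\beta$ on $A$, so the induction continues. Put $f_i=v_1+\dots+v_i=u-u_i$, with $f_0=0$, and $T=T_I+a_{I+1}\delta$.

For any $f$ and $t$, we have $\sum_Q|z_Q^*|\int_Q|f|\,d\mu\le E_t(f;A)+2tw(z^*)$. Since $g$ and $m$ both satisfy \eqref{eq:fit}, the sum $\sum_Qz_Q^*\widetilde\mu_Q(u)$ is at most twice its right hand side. Use \eqref{eq:local} for both halves to pass from $\widetilde\mu_Q(u)$ to $\widehat\mu_Q(u)$, and use it again to bound $\widehat\mu_Q(f_{i-1})$. As $u_{i-1}=u-f_{i-1}$, we obtain
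\begin{equation}\label{eq:peel}
\begin{aligned}
\Phi(z^*,u_{i-1})\le{}&\Big(C\delta+4T_{i-1}+\frac{CT}{\log N}-t_i\Big)w(z^*)\\
&+2E_{T_{i-1}}(f_{i-1};A)+\frac{C}{\log N}E_T(u;A)+C\tau(\sqrt{n_A}+l_A).
\end{aligned}
\end{equation}
The first bracket is negative for large $C_1$ and $N$. Combine \eqref{eq:cert}, \eqref{eq:saddle} and \eqref{eq:peel}, and sum over $A$, using \eqref{eq:count} and $\sum_Ao_A\le C\delta^{-\kappa}$. Write $E_t(f)$ for the integral over the whole cube. Then
\[
E_{T_i}(f_i)\le E_{T_{i-1}}(f_{i-1})+E_{16t_i}(v_i)
\le9E_{T_{i-1}}(f_{i-1})+\frac{C}{\log N}E_T(u)+\tO(\tau K^{C_0}\delta^{-\kappa}).
\]
Since $|u_I|\le a_{I+1}\delta$, we have $E_T(u)\le E_{T_I}(f_I)$. Iterating $I$ times and absorbing the term in $E_T(u)$ gives $E_T(u)=\tO(\tau K^{C_0}\delta^{-\kappa})$. Choose $I$ so large that $K^{C_0}=O(N^{\varepsilon/2})$. Then \eqref{eq:plug} with $t=T$, together with \eqref{eq:balance}, proves (i).\qed

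\subsection{Proof of Theorem \ref{thm:mask}}\label{app:mask}

Let $a=\max\{1,4/(k-2\beta)\}$. For small $\delta$, choose $\ell\asymp\delta^a$ with $\ell\le\delta^a/4$ and $1/\ell$ an integer. Put
\[
\eta=\ell^\beta,\qquad s=\delta(\delta/\eta)^{2/\gamma},\qquad p=c_1\delta^\gamma,\qquad W=c_1s^\gamma=p\delta^2/\eta^2 .
\]
For large $\gamma$ we have $4\eta\le\delta\le s\le1$. Let $z_i$ be the points of the grid of mesh $\ell$ in $[0,1)^k$, let $\pi$ be the uniform law on them, and let $\epsilon_i$ be independent random signs. Using bumps, choose $g$ with $\|g\|_\beta\le C$ and $g(z_i)=2\eta\epsilon_i$.

On $\R^{k+2}$, let $\mu_0$ spread mass $p$ evenly over the points $(0,\pm\delta,z_i)$, and mass $W$ evenly over the points $(\pm s,\eta\epsilon_i,z_i)$. Let
\[
f_\pm(x_1,x_2,z)=x_1\pm(x_2-g(z)).
\]
On the first set of points, $f_+=-f_-$ and $|f_\pm|\ge\delta/2$. On the second, $|f_\pm|\ge s/2$. Move everything by a random motion at scale $1$. Both laws are in $\mathcal F$, and \eqref{eq:sep} holds with $\rho=p\delta/2$.

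The marginals agree, and $\nu_+-\nu_-$ is a constant multiple of the image of $\sigma=(x_2-g(z))\mu_0$. The signs $\epsilon_i$ are independent, and $p\delta\le W\eta$. So for fixed $|q|\le1$, the variance of $\int q\,d\sigma$ is at most
\[
CW^2\eta^2\ell^k=Cp^2\delta^4\ell^{k-2\beta}\le Cp^2\delta^8 .
\]
The mean of $\sigma$ over the signs is $\lambda\otimes\pi$, where
\[
|\lambda^\wedge(\xi)|=|p\delta\sin(\delta\xi_2)-W\eta\sin(\eta\xi_2)\cos(s\xi_1)|\le C\min\{p\delta^2s^2|\xi|^3,\ W\eta\},
\]
because the linear terms cancel. The function $|\pi^\wedge|^2$ has period $2\pi/\ell$ in each coordinate, with integral $(2\pi)^k$ over a period cell. The projection of the uniform law on a sphere in $\R^{k+2}$ onto $\R^k$ is uniform on a ball. So the average of $|\pi^\wedge|^2$ over the sphere of radius $R$ is at most $C(\min\{1,R^{-k}\}+\ell^k)$.

As $k\ge6$, Lemma~\ref{lem:fourier} and \eqref{eq:kl} give $\mathrm{KL}(\PR_+\|\PR_-)\le CNp^2\delta^4s^4$. Now $\delta s^2\asymp\delta^\kappa$ with $\kappa=3-4(a\beta-1)/\gamma$. Choosing $\delta$ as in \eqref{eq:balance} and $c_1$ small, we get $\cR_1\ge c\psi_N(d_a/\kappa)$. For large $\gamma$ we have $d_a/\kappa<\beta$.\qed

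\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Since $\|m\|_{\bar\beta}\le C\|m\|_\beta$, we may assume that $\beta=\bar\beta$. Let $J$ be the smallest integer with $2^{-J\beta}\le\tau$. We use only cells of side at least $2^{-J}$.

\emph{Step 1: the tree.}
The first release includes all cell indicators. Let $\mathcal T$ consist of the cells whose estimated mass, and that of every ancestor, exceeds $2\tau$. It contains the unit cube, and all its cells have positive mass. Let $A(x)$ be the smallest cell of $\mathcal T$ containing $x$, and put
\[
R(x)=m(x)-\Pi_{A(x)}m(x).
\]
If $A\in\mathcal T$ and $\ell(A)>2^{-J}$, then $\{x:A(x)=A\}$ is a union of children of $A$ of mass at most $3\tau$ each. Together with the choice of $J$, this gives, for all $A\in\mathcal T$ and all dyadic $h\ge2^{-J}$,
\begin{equation}\label{eq:resid}
\int_{\{A(x)=A\}}R^2\,d\mu\le C\tau\ell(A)^\beta,\qquad\mu\{x:\ell(A(x))>h\}\le C\tau h^{-d_a}.
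\end{equation}

\emph{Step 2: the invariant.}
The following procedure is run simultaneously for all dyadic $h\in[2^{-J},1]$. Put
\[
\beta_0=\beta,\qquad\beta_{k+1}=(\beta_k-d_a)_+/2,\qquad t_k(\ell)=h^\beta\max\{1,\ell/h\}^{\beta_k}.
\]
By induction $\beta_k\le(2^{r-k}-1)d_a$, so $\beta_r=0$. Let $i$ range over the pairs $(A,j)$ with $A\in\mathcal T$ and $|j|\le\ub$. Write $A_i$ for the cell of $i$ and $\ell_i$ for its side.

After $k$ rounds, the statistician knows a set $S$, a function $g$, functions $b_i$ vanishing outside $A_i$, and numbers $s_i>0$, such that:
\begin{itemize}
\item[(a)] $m=g+R+\sum_i\zeta_ib_i$ for some unknown $\zeta_i\in[-1,1]$;
\item[(b)] $|b_i|\le s_i$ on $S$, $\ s_i\le Ct_k(\ell_i)$, and $\sum_{\ell_i\le h}s_i=\tO(h^{\beta-d_a})$;
\item[(c)] $s_i\ge\ell_i^\beta$ whenever $A_i=A(x)$ for some $x\in S$;
\item[(d)] $\mu(S^c)=\tO(\tau h^{-\beta-d_a})$.
\end{itemize}
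For $k=0$, take the whole cube as $S$, and put $g=0$, $s_i=C\ell_i^\beta$ and $b_i=s_i\varphi_{A,j}$. Then (a) follows by telescoping the Taylor polynomials along the ancestors of $A(x)$. Property (b) follows from \eqref{eq:dim} and $\beta\ge d_a$.

Put $W_i=\sum_{i':A_{i'}\subseteq A_i}s_{i'}$. By (c) and \eqref{eq:resid},
\begin{equation}\label{eq:RW}
\int_{A_i\cap S}R^2\,d\mu\le C\tau W_i .
\end{equation}
By (b) and \eqref{eq:dim}, for each side length $\ell$,
\begin{equation}\label{eq:level}
\sum_{\ell_i=\ell}W_i\le C\sum_{\ell_i\le\ell}s_i
=\tO\Big(h^{\beta-d_a}\max\{1,\ell/h\}^{(\beta_k-d_a)_+}\Big)
=\tO\big(h^{-\beta-d_a}\,t_{k+1}(\ell)^2\big).
\end{equation}
Taking $\ell=1$ and using $(\beta_k-d_a)_+\le\beta-d_a$, we get $\sum_is_i=\tO(1)$.

\emph{Step 3: one round.}
Group $k+1$, of size at least $\lfloor n/r\rfloor$, releases
\[
\IND_S(X)\,\frac{(Y-g(X))\,b_i(X)}{s_i}\qquad\text{and}\qquad\IND_S(X)\,\frac{b_i(X)\,b_{i'}(X)}{s_is_{i'}},
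\]
for all $i$ and all unordered pairs $i,i'$ with nested cells. In the first round these functions do not depend on $\mathcal T$. They are then released for all cells, and only those in $\mathcal T$ are used. Each point lies in $O(\log N)$ cells, and $|g|\le C\log N$ on $S$ by (a) and (b). So the release for all $h$ together has $\ell_1$ norm $O(\log^3N)$, as required.

We obtain estimates of $y_i=\int_S(m-g)b_i\,d\mu$ and $G_{ii'}=\int_Sb_ib_{i'}\,d\mu$ with
\[
|\widehat y_i-y_i|\le\tau s_i,\qquad|\widehat G_{ii'}-G_{ii'}|\le\tau s_is_{i'} .
\]
For disjoint cells we set $\widehat G_{ii'}=0=G_{ii'}$. Define
\[
\lambda=2\tau\Big(1+\sum_is_i\Big)=\tO(\tau),\qquad\Lambda=\lambda\,\mathrm{diag}(s_i),\qquad M=\widehat G+\Lambda .
\]
By the Cauchy--Schwarz inequality, $|v^\top(\widehat G-G)v|\le\tau(\sum_is_i|v_i|)^2\le v^\top\Lambda v/2$. Hence $M\succeq G+\Lambda/2$. Put $\widehat\zeta=M^{-1}\widehat y$ and $g'=g+\sum_i\widehat\zeta_ib_i$. By (a), the vector $e=M(\zeta-\widehat\zeta)$ satisfies
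\begin{equation}\label{eq:e}
e_i=e_i'-\int_SRb_i\,d\mu,\qquad e'=(\widehat G-G)\zeta+\Lambda\zeta+y-\widehat y,\qquad|e_i'|\le2\lambda s_i .
\end{equation}

Order the indices by increasing side length. Apply Gram--Schmidt orthonormalisation to the standard basis, in the inner product defined by $M$. This gives vectors $v^i$ with $M^{-1}=\sum_iv^i(v^i)^\top$. By induction, $v^i$ is supported on $\{i':A_{i'}\subseteq A_i\}$. Indeed, the cell of an earlier index $i'$ is either contained in $A_i$ or disjoint from it. In the second case, $v^{i'}$ is $M$-orthogonal to the $i$th standard basis vector.

Thus $B_i=\sum_{i'}v^i_{i'}b_{i'}$ vanishes outside $A_i$. From $(v^i)^\top(G+\Lambda/2)v^i\le1$ we get
\[
\int_SB_i^2\,d\mu\le1,\qquad\sup_S|B_i|\le\sum_{i'}|v^i_{i'}|s_{i'}\le\sqrt{2W_i/\lambda}.
\]
With \eqref{eq:e} and \eqref{eq:RW}, this gives, for a known constant $C_2\ge1$,
\[
|\langle v^i,e\rangle|\le2\lambda\sqrt{2W_i/\lambda}+\Big|\int_SRB_i\,d\mu\Big|\le C_2\sqrt{\lambda W_i}.
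\]
Now $m-g'-R=\sum_i\langle v^i,e\rangle B_i$. So (a) holds for $g'$ and $b_i'=C_2\sqrt{\lambda W_i}\,B_i$, and
\[
\int_S(b_i')^2\,d\mu\le C_2^2\lambda W_i,\qquad\sup_S|b_i'|\le2C_2W_i .
\]
Define
\[
s_i'=\min\{2C_2W_i,\ t_{k+1}(\ell_i)\},\qquad
S'=\{x\in S:\ \ell(A(x))\le h,\ |b_i'(x)|\le t_{k+1}(\ell_i)\text{ for all }i\}.
\]
Property (b) persists, because $\sum_{\ell_i\le h}W_i\le C\log N\sum_{\ell_i\le h}s_i$. Property (c) persists, because it now concerns only indices with $\ell_i\le h$, and for these $s_i'\ge\min\{s_i,h^\beta\}$. Finally, Chebyshev's inequality, \eqref{eq:resid} and \eqref{eq:level} give
\[
\mu(S\setminus S')\le C\tau h^{-d_a}+C\lambda\sum_i\frac{W_i}{t_{k+1}(\ell_i)^2}=\tO(\tau h^{-\beta-d_a}),
\]
which proves (d).

\emph{Step 4: the estimate.}
Let $g_h$ and $S_h$ be the function and the set obtained after round $r$. Since $t_r\equiv h^\beta$ and $|R|\le Ch^\beta$ on $S_h$, we have $|m-g_h|\le Ch^\beta\log N$ on $S_h$. Put $\widehat m(x)=g_h(x)$ for the smallest $h$ with $x\in S_h$, and $\widehat m(x)=0$ if there is none. For every $h$,
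\[
\mu\{|\widehat m-m|>Ch^\beta\log N\}\le\mu(S_h^c)=\tO(\tau h^{-\beta-d_a}).
\]
This remains true after truncating $\widehat m$ to $[-1,1]$. It implies \eqref{eq:weak}, which is trivial for $t\le C\tau\log N$ and for $t\ge2$. Integrating \eqref{eq:weak} gives $\int(|\widehat m-m|-\delta)_+\,d\mu=\tO(\tau\delta^{-d_a/\beta})$. Now apply \eqref{eq:plug} and \eqref{eq:balance}.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\emph{Step 1: the scales.}
For $r\ge3$, let $K=\lfloor d/(2r)\rfloor$, so that $K-1\ge d/(4r)\ge2^{r+1}$. For small $\eta>0$, put
\[
s_0=1,\quad s_1=\sqrt\eta,\qquad t_k=s_{k-1}^{K/(K-1)},\quad s_k=\sqrt{\eta t_k}\quad(1<k<r),\qquad s_r=\sqrt{\eta s_{r-1}} .
\]
Write $s_k=\eta^{1-x_k}$. If $r=2$, then $x_r=1/4$. If $r\ge3$, then induction gives $x_k\ge\frac12(x_{k-1}-\frac1{K-1})$ and $x_k\ge2^{-k}-\frac1{K-1}>0$. In particular, the $s_k$ decrease, and $s_k\le t_k\le s_{k-1}$ for $1<k<r$.

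Put $\delta=s_r$ and $\kappa=x_r/(1-x_r)$, so that $\eta=\delta^{1+\kappa}$. For $r=2$ we have $1/\kappa=3$. For $r\ge3$,
\[
\frac1\kappa=\frac1{x_r}-1\le2^r-1+\frac{2\cdot4^r}{K-1}\le2^r-1+\frac{8r4^r}{d}.
\]
Choose $\eta$ by $\delta^\gamma\eta=N^{-1/2}$, and let $p=c_1\delta^\gamma$ with $c_1$ small. By Lemma~\ref{lem:bench} and \eqref{eq:balance}, it suffices to prove $\cR_r\ge cp\delta$.

\emph{Step 2: nested tubes.}
Let $b_1=4$, $b_r=2$, and $b_k=2K$ for $1<k<r$. Define dimensions by $e_r=1$, $e_{k-1}=e_k+b_k+1$ for $k\ge2$, and $e_0=e_1+b_1$. Then $e_0=8$ if $r=2$, and otherwise $e_0=8+(r-2)(2K+1)\le d$.

Let $F_k(w)=a_k+O_kw$ be independent random motions of $\R^{b_k+e_k}$ at scale $s_{k-1}$. Let $\pi_k$ be uniform on $[0,s_{k-1}]^{b_k}$. For a signed measure $\lambda$ on $\R^{e_k}$, we define signed measures $T_k^\pm\lambda$ on $\R^{e_{k-1}}$. For $k=1$, both are the image of $\pi_1\otimes\lambda$ under $F_1$. For $k\ge2$,
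\[
\int q\,d(T_k^\pm\lambda)=\frac12\int\big[q(s_{k-1},F_kw)\pm q(-s_{k-1},-F_kw)\big]\,(\pi_k\otimes\lambda)(dw).
\]
These operators do not increase total variation. For $k\ge2$, the measure $T_k^+\lambda$ is symmetric about the origin.

Let $\mathrm{pr}_k$ be the projection onto the last $e_k$ coordinates. Put $u_r(z)=z$ and
\[
u_{k-1}(w_0,w)=u_k\big(\mathrm{pr}_kO_k^\top(w-w_0a_k/s_{k-1})\big)\quad(k\ge2),\qquad
u_0(w)=u_1\big(\mathrm{pr}_1O_1^\top(w-a_1)\big).
\]
All these functions are affine with bounded coefficients. For $k\ge1$, the function $u_k$ is linear, and its law does not depend on $N$. By construction,
\begin{equation}\label{eq:inter}
u_{k-1}\cdot T_k^+\lambda=T_k^-(u_k\lambda).
\end{equation}

Define positive measures recursively by
\[
\mu_r=\tfrac p2(\dirac_\delta+\dirac_{-\delta}),\qquad\mu_{k-1}=T_k^+(\mu_k+\vartheta_k),
\]
where $\vartheta_1=\vartheta_r=0$ and the other $\vartheta_k$ are chosen below. Inductively, $\mu_k$ has deterministic mass $\|\mu_k\|\le Cp$, lives on $\{|z|\le Cs_k\}$, and is symmetric for $k\ge1$.

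Let $1<k<r$ and $\Gamma_k=\{-K,\dots,K\}^{e_k}$. The moments of $\mu_k-\|\mu_k\|\dirac_0$ of orders zero and one vanish. Those of order less than $K$, computed in the variable $z/t_k$, are at most $Cp(s_k/t_k)^2$. No nonzero polynomial of degree less than $K$ vanishes on $\Gamma_k$. So there is a signed measure $\omega_k$ on $t_k\Gamma_k$ with the same moments of order less than $K$, which is a fixed linear function of these moments and has atoms of size at most $Cp(s_k/t_k)^2$. Let $U_k$ be the uniform measure on $t_k\Gamma_k$ with mass $p_k=C_kp(s_k/t_k)^2$. If $C_k$ is large, then $\vartheta_k=U_k-\omega_k$ is positive and has mass $p_k$.

With this choice, $\mu_k+\vartheta_k$ has the same moments of order less than $K$ as the deterministic measure
\[
\mu_k^\circ=\|\mu_k\|\dirac_0+U_k .
\]
Put also $\mu_1^\circ=\|\mu_1\|\dirac_0$ and $\mu_r^\circ=\mu_r$. The moments of $\mu_k$ of order less than $K$ are determined by $F_{k+1}$ and by those of $\mu_{k+1}+\vartheta_{k+1}$, which are deterministic. Hence $\vartheta_k$ \emph{depends only on} $F_{k+1}$.

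\emph{Step 3: reducing the intrinsic dimension.}
Given the motions, draw $\lceil\eta^{-2}\rceil$ independent points from $\mu_0/\|\mu_0\|$. Let $\widetilde\mu_0$ be their empirical measure multiplied by $\|\mu_0\|$. The two hard laws are $P_\pm=P(\widetilde\mu_0,\pm u_0)$.

The support of $\widetilde\mu_0$ lies within distance $Cs_1$ of a four dimensional unit cube. So it is covered by $C\rho^{-4}$ balls of any radius $\rho\in[s_1,1]$. For $\rho<s_1$ the same is true, because there are at most $2s_1^{-4}$ points. Thus the dimension condition holds.

By \eqref{eq:inter}, the values of $|u_0|$ on the support are among $\delta$ and the numbers $t_k|u_k(z)|$ with $z\in\Gamma_k$. The finitely many variables $u_k(z)$ have laws that do not depend on $N$. So, with probability at least $0.9$, each of them is either zero or at least a constant $c$ in absolute value. Then $\widetilde\mu_0\{0<|u_0|\le t\}\le Cp\,\IND_{\{t\ge c\delta\}}$, and the margin condition holds. Also, with probability tending to one, a fixed fraction of the sampled points has $|u_0|=\delta$. Hence, with probability at least $3/4$, both laws are in $\mathcal F$ and \eqref{eq:sep} holds with $\rho=cp\delta$.

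\emph{Step 4: a reference experiment.}
For $1\le k\le r$, let
\[
\mu^{(k)}=\sum_{j<k}T_1^+\cdots T_j^+\vartheta_j+T_1^+\cdots T_k^+\mu_k^\circ,\qquad P^{(k)}=P(\mu^{(k)},0).
\]
This law depends only on $F_1,\dots,F_k$. Let $\PR^\circ$ be the joint law of the motions, the sampled points and the transcript, when group $k$ receives its data from $P^{(k)}$. By the chain rule,
\begin{equation}\label{eq:chain}
\mathrm{KL}(\PR^\circ\|\PR_\pm)=\sum_{k=1}^r\ \sum_{i\in\text{group }k}\E^\circ\,\mathrm{KL}(Q_iP^{(k)}\|Q_iP_\pm).
\end{equation}
Under $\PR^\circ$, the channels of group $k$, together with $F_1,\dots,F_{k-1}$, are independent of $F_k,\dots,F_r$. Given all the motions, these channels are independent of the sampled points. Let $q$ be a random function with $|q|\le1$ and with the same independence properties. We claim that
\begin{equation}\label{eq:claim}
\E\Big(\int q\,d(\widetilde\mu_0-\mu^{(k)})\Big)^2+\E\Big(\int qu_0\,d\widetilde\mu_0\Big)^2\le Cp^2\eta^2 .
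\end{equation}
Replacing $\widetilde\mu_0$ by $\mu_0$ changes either integral by a centred term of variance at most $Cp^2\eta^2$. So we may work with $\mu_0$.

We have $\mu_0-\mu^{(k)}=T_1^+\cdots T_k^+\Delta_k$, where $\Delta_k=\mu_k+\vartheta_k-\mu_k^\circ$. Here $\Delta_r=0$, and symmetry gives $|\Delta_1^\wedge(\xi)|\le Cps_1^2|\xi|^2$. For $1<k<r$, the vanishing moments give
\[
|\Delta_k^\wedge(\xi)|\le C(ps_k^K+p_kt_k^K)|\xi|^K\le Cps_k^2t_k^{K-2}|\xi|^K=Cp\eta\,(s_{k-1}|\xi|)^K .
\]
In all cases, $|\Delta_k^\wedge(\xi)|\le Cp\eta(s_{k-1}|\xi|)^{b_k/2}$. Condition on $q$ and on all motions except $F_k$. The first integral then has the form $\int\bar q\circ F_k\,d(\pi_k\otimes\Delta_k)$, where $\Delta_k$ and $\bar q$ are fixed and $|\bar q|\le1$. Lemma~\ref{lem:fourier} bounds its second moment by $Cp^2\eta^2$.

For the second integral, \eqref{eq:inter} gives
\[
u_0\mu_0=\sum_{1<j<r}T_1^-\cdots T_j^-(u_j\vartheta_j)+T_1^-\cdots T_k^-\lambda_k,\qquad
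\lambda_k=T_{k+1}^-\cdots T_r^-(u_r\mu_r).
\]
The sum over $j$ has total variation at most $C\sum_jp_jt_j\le Cp\eta$. The measure $\lambda_k$ is a mixture of measures $\frac{p\delta}2(\dirac_z-\dirac_{z'})$ with $|z-z'|=2\delta$. Therefore
\[
|\lambda_k^\wedge(\xi)|\le p\delta^2|\xi|=p\eta\,s_{r-1}|\xi|\le p\eta\,s_{k-1}|\xi| .
\]
As $b_k\ge2$, Lemma~\ref{lem:fourier} applies again. This proves \eqref{eq:claim}.

By \eqref{eq:kl}, \eqref{eq:chain} and \eqref{eq:claim}, we have $\mathrm{KL}(\PR^\circ\|\PR_\pm)\le CNp^2\eta^2=Cc_1^2$. For small $c_1$, Pinsker's inequality and the triangle inequality put $\PR_+$ and $\PR_-$ within total variation distance $1/4$. Le Cam's argument from Appendix~\ref{app:aux} now gives $\cR_r\ge cp\delta$.\qed

\end{document}
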